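# Universal Rank-one Matrix Sensing with Two Spare Columns

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sensing device whose rank-one measurements $x_i^TWy_i$ are fixed once and then used for every rank-$k$ signal $W\in\mathbb R^{d_1\times d_2}$. The signal is decoded by least squares over factorizations $UV^T$ with $p$ columns. We ask for which $p$ one set of measurements makes this problem free of spurious local minima for *all* signals at once.

For $p=k$ this is impossible at any subquadratic sample size. Every rank-one operator with at most $d_1d_2/200$ measurements either confuses two signals or has a signal for which alternating minimization can be trapped forever. For $p=k+2$ and comparable dimensions, the optimal number $O(k(d_1+d_2))$ of Gaussian rank-one measurements suffices: for every signal, every second-order critical point recovers it, stably under noise. The second spare column cannot be dropped in general. For $p=k+1$ and ranks between $\mathrm{polylog}(d)$ and $\sqrt d$, the Gaussian operator of that size still has traps.

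## 1 Introduction

Jain and Dhillon [1] studied the recovery of a rank-$k$ matrix $W_*\in\mathbb R^{d_1\times d_2}$ from rank-one measurements
$$b=\mathcal A(W_*)=[x_1^TW_*y_1\ \ \dots\ \ x_m^TW_*y_m]^T .$$
This model covers matrix sensing, inductive matrix completion and multi-label regression. Their method is alternating minimization of the least squares loss over $W=UV^T$. They showed that Gaussian rank-one operators violate the restricted isometry property (RIP), and they described these operators as non-universal, since their guarantee requires fresh measurements for each signal.

Cai and Zhang [2] later showed that one draw of $O(k(d_1+d_2))$ measurements serves all signals if the decoder is a convex program. That leaves a question about the objective that Jain and Dhillon actually optimize. *Is its lack of universality real, and if so, what is the smallest change that removes it?*

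We show that it is real, and that the cure is to give $U$ and $V$ two more columns than the rank of the signal. Call $\mathcal A$ **$(k,p)$-universal** if, for every $W_*$ of rank at most $k$, every second-order critical point of the loss with $p$ columns satisfies $UV^T=W_*$. Our results, stated here for $d_1=d_2=d$, are as follows.

**(a) Two spare columns:** If $m\ge Ckd$, the Gaussian rank-one operator is $(k,k+2)$-universal with probability $1-Ce^{-cd}$. There is no logarithmic factor, condition number, regularizer or resampling. Consequently, alternating minimization with an added negative-curvature step recovers every signal from every starting point.

**(b) No spare column:** No rank-one operator with $m\le d^2/200$ is $(k,k)$-universal, however its vectors are chosen or weighted. This applies to all three models of [1]. The order $d^2$ is optimal, since the operator that reads every entry is universal (for instance by [3, Theorem 1.1]).

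**(c) One spare column:** If $k\le\sqrt d$ and $Ckd\le m\le k^{4/3}d/\log^2d$, then with high probability (w.h.p.) the Gaussian operator is not $(k,k+1)$-universal.

Thus two is the least number of spare columns that makes $\Theta(kd)$ Gaussian measurements universal for all ranks. The range in (c) is nonempty only for $k\gtrsim\log^6d$, and we leave $p=k+1$ open outside that range. We also do not prove a convergence rate in (a).

**Related Work:** The closest result is due to McRae [3]. For a *fixed* signal and any $p\ge k$, he proves that the same loss has no spurious second-order critical points once $m\gtrsim pd\log d$, for sub-Gaussian measurements. His hypothesis is an upper isometry bound on the tangent space at $W_*$. By (b), no rank-one operator of subquadratic size satisfies his hypotheses for all signals. In the Gaussian case, (a) removes both the logarithm and the restriction to a fixed signal.

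For semidefinite measurements $x_ix_i^T$ and a fixed semidefinite signal, McRae [4] reaches $m=O(kd)$ with $p\gtrsim(1+d\log d/m)\operatorname{Tr}(W_*)/\sigma_k(W_*)$. Foucart and Subramanian [5] obtain uniform recovery by a modified hard thresholding method that enlarges the rank by a large constant factor.

Landscape guarantees under RIP are uniform over signals [6, 7, 8]. The sharp version [8] needs the ratio of the upper and lower isometry constants to be below $1+2\sqrt{p/k}$. For Gaussian rank-one operators this ratio is at least of order $d^2/m$, and $m\ge pd$ is necessary. That route therefore requires $m\gtrsim k^{1/3}d^{5/3}$.

Spurious minima are known for specially constructed completion instances [9], whereas (b) concerns every operator. Extra dimensions are also known to help in recovering a point cloud from all its pairwise distances [10, 11], where one suffices [12].

Three ideas in our proofs are borrowed. Comparing the gradient with the small singular values of a critical point follows Ha, Liu and Barber [7]. Projecting a test direction onto row-wise constraints, at the cost of one dimension per row, comes from the analysis of Burer–Monteiro methods [13, 14]. The normalization in Section 4 is operator scaling [15].

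**Paper Organization:** Section 2 gives two properties of an operator that imply universality with two spare columns. Section 3 verifies them for Gaussian measurements. Sections 4 and 5 prove (b) and (c). Standard tools are stated in Appendix A, and one concentration lemma is proved in Appendix B.

## 2 Low-rank Matrix Estimation using Two Spare Columns

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $C,c$ for positive absolute constants that may change from line to line. The problem is to minimize
$$f(U,V)=\tfrac12\|\mathcal A(UV^T)-b\|^2,\qquad U\in\mathbb R^{d_1\times p},\ V\in\mathbb R^{d_2\times p}.$$
Let $W=UV^T$ and $S=\mathcal A^*(\mathcal A(W)-b)$. The pair $(U,V)$ is a *second-order critical point* if
$$SV=0,\qquad S^TU=0, \tag{1}$$
$$2\langle S,\dot U\dot V^T\rangle+\|\mathcal A(\dot UV^T+U\dot V^T)\|^2\ge0\quad\text{for all }\dot U,\dot V. \tag{2}$$
Every local minimizer is such a point. Algorithm 1 looks for one, using all the measurements in every step.

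> **Algorithm 1: Alternating minimization with a curvature step**
>
> **Input:** $\mathcal A$, $b$, and any $W^{(0)}$ of rank at most $p$. For $h=0,1,2,\dots$:
>
> 1. Factor $W^{(h)}=U_hV_h^T$ with $p$ columns and $U_h^TU_h=V_h^TV_h$.
> 2. Compute $\widehat V_h\in\arg\min f(U_h,\cdot)$, and then $\widehat U_h\in\arg\min f(\cdot,\widehat V_h)$.
> 3. Minimize $f$ on the line through $(U_h,V_h)$ along an eigenvector for the least eigenvalue of $\nabla^2f(U_h,V_h)$.
> 4. Let $W^{(h+1)}$ be the product of the better of the pairs found in steps 2 and 3.

A rank-one operator violates RIP because single measurements can be very large on a unit-norm matrix. Property 2 below allows this, provided that the offending measurements are nearly orthogonal to each other.

**Definition 1.** A family of nonzero vectors is *$\delta$-orthogonal* if the Gram matrix of the normalized vectors is within $\delta$ of the identity in spectral norm.

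**Theorem 2.** Let $p\ge k+2$. Suppose that the rank-one operator $\mathcal A$ has the following properties with $\delta=1/200$.

1. **Lower isometry:** $\|\mathcal A(Z)\|^2\ge(1-\delta)\|Z\|_F^2$ whenever $\operatorname{rank}Z\le2p$.
2. **Upper isometry outside an orthogonal set:** For every $q\le5$ and all $P\in\mathbb R^{d_1\times q}$, $Q\in\mathbb R^{d_2\times q}$ with orthonormal columns, there is a set $\mathcal I\subseteq[m]$ with the following property. The families $(x_i)_{i\in\mathcal I}$ and $(y_i)_{i\in\mathcal I}$ are $\delta$-orthogonal, and every $Z=FQ^T+PG^T$ whose measurements in $\mathcal I$ vanish satisfies $\|\mathcal A(Z)\|^2\le(1+\delta)\|Z\|_F^2$.

Then for every $W_*$ of rank at most $k$ and every $b=\mathcal A(W_*)+\xi$, every second-order critical point satisfies
$$\|UV^T-W_*\|_F\le11\|\xi\|.$$
In particular, $\mathcal A$ is $(k,p)$-universal.

*Proof.* Let $E=W-W_*$. It suffices to show that
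$$\langle S,E\rangle\le0.9\,\|E\|_F^2. \tag{3}$$
Indeed, $\langle S,E\rangle=\|\mathcal A(E)\|^2-\langle\xi,\mathcal A(E)\rangle$. So (3) and Property 1 give $\|\mathcal A(E)\|\le10.5\|\xi\|$, and hence $\|E\|_F\le11\|\xi\|$.

To prove (3), we may assume $s=\|S\|>0$. By Lemma 3 below, $W$ has rank $p$. Let $\tau_1\le\dots\le\tau_p$ be its nonzero singular values, in *increasing* order, and put $\gamma=5/9$.

By (1), the nonzero singular values of $W-\gamma S$ are those of $W$ together with those of $\gamma S$. As $\operatorname{rank}W_*\le p-2$, the Eckart–Young theorem gives
$$\|W-\gamma S-W_*\|_F^2\ \ge\ \|W\|_F^2+\gamma^2\|S\|_F^2-\sum_{l=3}^p\max(\tau_l,\gamma s)^2 .$$
Expanding the left side, we get
$$\|E\|_F^2-2\gamma\langle S,E\rangle\ \ge\ \tau_1^2+\tau_2^2-\sum_{l=3}^p(\gamma^2s^2-\tau_l^2)_+. \tag{4}$$
Since $1/(2\gamma)=0.9$, it remains to show that the right side of (4) is nonnegative.

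Let $q$ be the number of $l$ with $\tau_l<\gamma s$. The case $q\le2$ is immediate. If $q\ge5$, Lemma 3 gives $2.91s\le\tau_1+\dots+\tau_5<25s/9$, which is false. If $q\in\{3,4\}$, Lemma 3 and Cauchy–Schwarz show that the right side of (4) is
$$\sum_{l\le q}\tau_l^2-(q-2)\gamma^2s^2\ \ge\ (q-2)s^2\Big(\frac{0.97^2}{3}-\frac{25}{81}\Big)>0.\qquad\square$$

Under RIP, every nonzero singular value of a second-order critical point is at least about $\|S\|$. The next lemma says that the large measurements, however many there are, cost only two singular values in total.

**Lemma 3.** Assume Property 2, and let $(U,V)$ be a second-order critical point with $s=\|S\|>0$. Then $W$ has rank $p$. Moreover, if $3\le q\le\min(5,p)$ and $(1+\delta)\tau_q\le s$, then
$$\tau_1+\dots+\tau_q\ge0.97\,(q-2)\,s .$$

*Proof.* Choose unit vectors $u,v$ with $Sv=-su$ and $S^Tu=-sv$.

*Step 1: full rank.* Suppose that $Uz=0$ for a unit vector $z$. Take $\dot U=t\,uz^T$ and $\dot V=t^{-1}vz^T$ in (2), and let $t\to0$. This gives $-2s\ge0$, a contradiction. The same argument applies to $V$, so $W$ has rank $p$.

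The substitution $(U,V)\mapsto(UM,VM^{-T})$ preserves $f$. We may therefore assume that the $l$-th columns of $U$ and $V$ are the singular vectors of $W$ for $\tau_l$, multiplied by $\sqrt{\tau_l}$. Let $P,Q$ hold the singular vectors for $\tau_1,\dots,\tau_q$. Put $\Sigma=\operatorname{diag}(\tau_1,\dots,\tau_q)$, and let $\mathcal I$ be given by Property 2.

*Step 2: the Hessian on $q$ columns.* Perturb only the first $q$ columns, by $\dot U=[\dot u_1\dots\dot u_q]$ and $\dot V=[\dot v_1\dots\dot v_q]$. The first-order change in $W$ is
$$Z=\dot U\Sigma^{1/2}Q^T+P\Sigma^{1/2}\dot V^T .$$
Use $\parallel$ and $\perp$ for components in, and orthogonal to, the range of $P$ or $Q$. With $t_l=(1+\delta)\tau_l\le s$,
$$(1+\delta)\|Z\|_F^2\le\sum_lt_l\big(\|\dot u_l^\perp\|^2+\|\dot v_l^\perp\|^2+2\|\dot u_l^\parallel\|^2+2\|\dot v_l^\parallel\|^2\big).$$
By (1), $P^TS=0$ and $SQ=0$. Separating the components along $u$ and $v$ gives
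$$2\dot u_l^TS\dot v_l\le s\big(\|\dot u_l^\perp\|^2+\|\dot v_l^\perp\|^2\big)-s(u^T\dot u_l+v^T\dot v_l)^2 .$$
Put $D=\operatorname{diag}(s+t_l)$, $F=\dot UD^{1/2}$ and $G=\dot VD^{1/2}$, and let $w_l=(ue_l^T,ve_l^T)$. If the measurements of $Z$ in $\mathcal I$ vanish, then (2), Property 2 and the last two bounds yield
$$\sum_{l\le q}\frac{s}{s+t_l}\,\langle w_l,(F,G)\rangle^2\le\|F\|_F^2+\|G\|_F^2. \tag{5}$$

*Step 3: the cost of the constraints.* For $i\in\mathcal I$, let $\hat x_i,\hat y_i$ be the normalized measurement vectors. Let $n_i$ and $n_i'$ be unit vectors parallel to $D^{-1/2}\Sigma^{1/2}Q^Ty_i$ and $D^{-1/2}\Sigma^{1/2}P^Tx_i$, chosen arbitrarily if these vanish. Then (5) holds on the subspace
$$\{(F,G):\ \hat x_i^TFn_i=0\ \text{ and }\ \hat y_i^TGn_i'=0\ \text{ for all }i\in\mathcal I\}.$$
Let $\Pi$ be the orthogonal projection onto this subspace. Applying (5) to $\Pi w_l$ gives $\|\Pi w_l\|^2\le1+t_l/s$.

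The Gram matrix of the matrices $\hat x_in_i^T$ is the entrywise product of the Gram matrices of $(\hat x_i)$ and $(n_i)$. By the Schur product theorem it is at least $(1-\delta)I$. Hence the squared norms of the projections of $ue_1^T,\dots,ue_q^T$ onto their span sum to at most
$$\frac1{1-\delta}\sum_{l\le q}\sum_{i\in\mathcal I}(\hat x_i^Tu)^2(n_i^Te_l)^2=\frac1{1-\delta}\sum_{i\in\mathcal I}(\hat x_i^Tu)^2\le\frac{1+\delta}{1-\delta}.$$
The same holds for $v$. Since $\|w_l\|^2=2$, we obtain
$$2q-2\,\frac{1+\delta}{1-\delta}\ \le\ \sum_{l\le q}\|\Pi w_l\|^2\ \le\ q+\frac{1+\delta}{s}\sum_{l\le q}\tau_l .$$
Substituting $\delta=1/200$ proves the lemma. $\square$

**Corollary 4.** Under the hypotheses of Theorem 2 with $\xi=0$, Algorithm 1 satisfies $W^{(h)}\to W_*$ for every $W_*$ of rank at most $k$ and every $W^{(0)}$.

*Proof.* The loss does not increase. So the gain per iteration tends to zero, and Property 1 shows that $(U_h,V_h)$ is bounded. Let $(U,V)$ be the limit of a subsequence.

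If (2) failed at $(U,V)$, step 3 would gain a fixed amount at all nearby points. So (2) holds. If $S=0$, then (1) holds too. Otherwise $U$ has full column rank by Step 1 above, which used only (2).

The update of $V_h$ gains $\frac12\|\mathcal A(U_h(\widehat V_h-V_h)^T)\|^2$, so Property 1 gives $\widehat V_h\to V$ along the subsequence. Thus $V$ minimizes $f(U,\cdot)$. The gain from updating $U_h$ also tends to zero, so $U$ minimizes $f(\cdot,V)$. Hence (1) holds in either case, and $UV^T=W_*$ by Theorem 2. $\square$

## 3 Universal Matrix Sensing using Gaussian Measurements

We now verify the two properties for $\mathcal A_{Gauss}(Z)=m^{-1/2}(x_i^TZy_i)_{i\le m}$, where all $x_i,y_i$ are independent standard Gaussian vectors. Together with Theorem 2, this proves (a).

**Lemma 5 (Gaussian measurements).** Let $p\ge1$, $d=\max(d_1,d_2)$ and $d_0=\min(d_1,d_2)$. If $m\ge C\,(p+(d/d_0)^2)\,d$, then $\mathcal A_{Gauss}$ has Properties 1 and 2 with probability at least $1-Ce^{-cd_0}$.

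*Proof.* Fix a small absolute constant $\eta>0$, to be chosen below. The constant in the bound on $m$ is chosen after $\eta$. Write $z_i=x_i^TZy_i$.

*Proof of Property 1.* Let $r=\max(2p,10)$ and $\psi(t)=\min(t^2,2/\eta)$. Consider
$$\sup\Big\{\Big|\frac1m\sum_i\psi(z_i)-\mathbb E\psi(z_1)\Big|:\ \operatorname{rank}Z\le r,\ \|Z\|_F=1\Big\}.$$
By symmetrization, contraction and Theorem 11(ii), its expectation is at most
$$\frac{C\sqrt{r/\eta}}{m}\ \mathbb E\Big\|\sum_ix_iy_i^T\Big\|\le C\sqrt{\frac{rd}{\eta m}}\le\frac\delta4 .$$
By the bounded differences inequality, the supremum is at most $\delta/2$ with probability $1-e^{-c\eta^2m}$.

We have $\mathbb Ez_1^2=1$ and $\mathbb Ez_1^4\le9$, so $1-9\eta/2\le\mathbb E\psi(z_1)\le1$. For $\eta\le\delta/9$, all these $Z$ therefore satisfy
$$1-\delta\le\frac1m\sum_i\psi(z_i)\le1+\frac\delta2. \tag{6}$$
Property 1 follows because $z_i^2\ge\psi(z_i)$.

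*Proof of Property 2.* Put $\ell_n=\log(em/n)$. By Theorem 11(i) and a union bound, with probability $1-Ce^{-d}$ every set $J$ of $n\ge1$ indices satisfies
$$\Big\|\sum_{i\in J}x_ix_i^T\Big\|,\ \Big\|\sum_{i\in J}y_iy_i^T\Big\|\le C_0(d+n\ell_n), \tag{7}$$
where $C_0$ is absolute. Given $P,Q$, let $\Lambda=\eta m/d$ and
$$\mathcal I=\{i:\ \|P^Tx_i\|^2>\Lambda\ \text{ or }\ \|Q^Ty_i\|^2>\Lambda\}.$$

**Orthogonality on $\mathcal I$:** By (7), the $n$-th largest value of $\|Q^Ty_i\|^2$ is at most $5C_0(d/n+\ell_n)$, and likewise for $\|P^Tx_i\|^2$. When $m/d$ is large enough, this is at most $\Lambda$ for $n=\lceil10C_0d^2/(\eta m)\rceil$. Hence
$$|\mathcal I|\le n_0:=\lfloor20C_0d^2/(\eta m)\rfloor .$$
If $n_0=0$, there is nothing to prove. Otherwise $n_0\ell_{n_0}\le C\eta^{-1}d\sqrt{d/m}$, and our bound on $m$ makes this as small a constant multiple of $d_0$ as we wish.

Apply Theorem 11(i) to every set of $n_0$ indices. With probability $1-Ce^{-cd_0}$, all the corresponding matrices of $x_i$'s have their singular values in $(1\pm\delta/10)\sqrt{d_1}$, and similarly for the $y_i$'s. All families of at most $n_0$ of these vectors are then $\delta$-orthogonal.

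**Upper bound outside $\mathcal I$:** Let $Z=FQ^T+PG^T$ have $\|Z\|_F=1$, with $z_i=0$ on $\mathcal I$. We may take $F=ZQ$ and $G=(I-QQ^T)Z^TP$, so that $\|F\|_F,\|G\|_F\le1$.

Let $J=\{i:z_i^2>2/\eta\}$, which is disjoint from $\mathcal I$. By (6), $|J|\le\eta m$ and
$$\|\mathcal A_{Gauss}(Z)\|^2\le1+\frac\delta2+\frac2m\sum_{i\in J}\Big(\|F^Tx_i\|^2\|Q^Ty_i\|^2+\|P^Tx_i\|^2\|G^Ty_i\|^2\Big). \tag{8}$$
Order $J$ so that the values $\zeta_1,\zeta_2,\dots$ of $\|Q^Ty_i\|^2$ decrease. Then
$$\zeta_n\le\min\{\Lambda,\ 5C_0(d/n+\ell_n)\}\le C\big(\sqrt{\Lambda d/n}+\ell_n\big).$$
By (7), the first $n$ values of $\|F^Tx_i\|^2$ sum to at most $C_0(d+\ell_1+\dots+\ell_n)$. Summation by parts now gives
$$\sum_{i\in J}\|F^Tx_i\|^2\|Q^Ty_i\|^2\le C_0\Big(d\zeta_1+\sum_{n\le|J|}\ell_n\zeta_n\Big)\le C\Big(d\Lambda+\sqrt{\Lambda dm}+\sum_{n\le\eta m}\ell_n^2\Big)\le C\sqrt\eta\,m .$$
The other sum in (8) obeys the same bound. Since this $C$ does not depend on $\eta$, a small enough $\eta$ makes (8) at most $1+\delta$. $\square$

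## 4 Arbitrary Rank-one Measurements with No Spare Column

In this section and the next, $b=\mathcal A(W_*)$. Our negative results exhibit an obstruction that is stronger than a spurious critical point.

**Definition 6.** The signal $W_*$ has a *trap with $p$ columns* if, for some $\gamma>0$, the sublevel set
$$\{W:\ \operatorname{rank}W\le p,\ \|\mathcal A(W-W_*)\|\le\gamma\}$$
is the union of two disjoint compact sets. One of them must contain $W_*$. The other, called the trap, must contain a point with $\|\mathcal A(W-W_*)\|<\gamma$.

A trap has nonempty interior among the matrices of rank at most $p$. Any factorization of its best point is a local minimizer of $f$ with $UV^T\ne W_*$.

Alternating minimization of $f$ never leaves a trap. Each update moves along a segment of matrices of rank at most $p$, and by convexity this segment stays in the sublevel set.

**Theorem 7.** Let $1\le k\le\min(d_1,d_2)$, and let $\mathcal A$ be any rank-one operator with $m\le d_1d_2/200$. Then either two distinct matrices of rank at most $k$ have the same measurements, or some rank-$k$ signal has a trap with $k$ columns.

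We first show how to reduce to a rank-one signal by making $k-1$ singular values large. Let $P_0,Q_0$ have $k-1$ orthonormal columns, and let $\mathcal T$ be the space of matrices $FQ_0^T+P_0G^T$. Define
$$\|Z\|_{\mathcal T}=\min_{T\in\mathcal T}\|\mathcal A(Z+T)\|,\qquad\mathcal Z=\{Z\in\mathcal T^\perp:\ \operatorname{rank}Z\le p-k+1\}.$$
The seminorm $\|\cdot\|_{\mathcal T}$ comes from a bilinear form, which we denote by $\langle\cdot,\cdot\rangle_{\mathcal T}$.

**Lemma 8.** Let $p\ge k$, and suppose that $\ker\mathcal A$ contains no nonzero matrix of rank at most $2p$. Let $Z_0,Z_*\in\mathcal Z$ with $\operatorname{rank}Z_*=1$. Suppose that a continuous function $\theta:\mathcal Z\to\mathbb R$ satisfies $\theta(Z_0)<0<\theta(Z_*)$ and
$$\|Z_0-Z_*\|_{\mathcal T}<\inf\{\|Z-Z_*\|_{\mathcal T}:\ Z\in\mathcal Z,\ \theta(Z)=0\}. \tag{9}$$
Then $W_*=LP_0Q_0^T+Z_*$ has a trap with $p$ columns for all large $L$.

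*Proof.* Choose $\gamma$ strictly between the two sides of (9). In orthonormal bases extending $P_0$ and $Q_0$, write
$$W=\begin{pmatrix}LI+B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix}.$$
By the assumption on the kernel, the sublevel set is compact, and the blocks $B_{ij}$ are bounded on it independently of $L$. For large $L$, the Schur complement
$$Z(W)=B_{22}-B_{21}(LI+B_{11})^{-1}B_{12}=B_{22}+O(1/L)$$
is therefore a continuous map from the sublevel set to $\mathcal Z$.

We have $\|B_{22}-Z_*\|_{\mathcal T}\le\gamma$, so (9) gives $\theta(Z(W))\ne0$ for large $L$. The sign of $\theta(Z(W))$ thus splits the sublevel set into two compact parts, and the sign at $W_*$ is positive.

Finally, take $B_{11},B_{12},B_{21}$ from the minimizer $T$ that defines $\|Z_0-Z_*\|_{\mathcal T}$, and choose $B_{22}$ so that $Z(W)=Z_0$. This $W$ has rank at most $p$ and negative sign. It satisfies $\|\mathcal A(W-W_*)\|=\|Z_0-Z_*\|_{\mathcal T}+O(1/L)<\gamma$. $\square$

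*Proof of Theorem 7.* Assume that $\mathcal A$ is injective on matrices of rank at most $k$. Then its kernel contains no nonzero matrix of rank at most $2k$. Considering matrices supported on $k$ rows or $k$ columns gives $m\ge k\max(d_1,d_2)$, so $\min(d_1,d_2)\ge200k$. We discard any zero measurements.

*Step 1: balancing.* For some $\mu>0$ we have $\|\mathcal A(uv^T)\|^2\ge\mu\|u\|^2\|v\|^2$ for all $u,v$. Summing over the rows of square matrices $M$ and $N$ gives
$$\sum_i\|Mx_i\|^2\|Ny_i\|^2\ge\mu\|M\|_F^2\|N\|_F^2 .$$
So the left side attains its minimum over $\det M=\det N=1$. The change of variables $x_i\mapsto Mx_i$, $y_i\mapsto Ny_i$, $W\mapsto M^{-T}WN^{-1}$ preserves ranks and measurements. We may thus assume that the minimum is at $M=N=I$.

Let $w_i=\|x_i\|^2\|y_i\|^2$, and rescale $\mathcal A$ so that $\sum_iw_i=1$. Stationarity says that the unit vectors $\hat x_i,\hat y_i$ satisfy
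$$\sum_iw_i\hat x_i\hat x_i^T=I/d_1,\qquad\sum_iw_i\hat y_i\hat y_i^T=I/d_2. \tag{10}$$

*Step 2: choosing two measurements.* Draw $i,j$ independently from the distribution $w$. By (10), $\mathbb E\|\mathcal A(\hat x_i\hat y_j^T)\|^2=1/(d_1d_2)$. Consider three conditions:

- $\|\mathcal A(\hat x_i\hat y_j^T)\|^2+\|\mathcal A(\hat x_j\hat y_i^T)\|^2\le6/(d_1d_2)$. This fails with probability at most $1/3$.
- $w_i,w_j\ge1/(4m)$. This fails with probability at most $1/2$.
- $\hat x_i\ne\pm\hat x_j$ and $\hat y_i\ne\pm\hat y_j$. By (10), this fails with probability at most $1/d_1+1/d_2\le1/100$.

Fix a pair that satisfies all three. Changing the signs of $\hat x_j,\hat y_j$ if necessary, assume that $\hat x_i^T\hat x_j$ and $\hat y_i^T\hat y_j$ lie in $[0,1)$.

*Step 3: the barrier.* Choose $P_0$ orthogonal to $x_i,x_j$ and $Q_0$ orthogonal to $y_i,y_j$. Then measurements $i$ and $j$ vanish on $\mathcal T$. Put
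$$Z_*=(\hat x_i+\hat x_j)(\hat y_i+\hat y_j)^T,\qquad Z_0=(\hat x_i-\hat x_j)(\hat y_i-\hat y_j)^T,\qquad\theta(Z)=\hat x_i^TZ\hat y_j .$$
Then $\theta(Z_0)<0<\theta(Z_*)$, and
$$\|Z_0-Z_*\|_{\mathcal T}^2\le4\|\mathcal A(\hat x_i\hat y_j^T+\hat x_j\hat y_i^T)\|^2\le\frac{48}{d_1d_2}.$$
If $Z=uv^T$ and $\theta(Z)=0$, then $x_i^Tu=0$ or $y_j^Tv=0$. So measurement $i$ or measurement $j$ vanishes on $Z$. On $Z_*$, these measurements have absolute values at least $\sqrt{w_i}$ and $\sqrt{w_j}$. Hence
$$\|Z-Z_*\|_{\mathcal T}^2\ge\frac1{4m}\ge\frac{50}{d_1d_2},$$
and Lemma 8 applies with $p=k$. $\square$

## 5 Gaussian Measurements with One Spare Column

Lemma 3 loses one singular value to each factor. We now show that both losses can occur at once.

**Theorem 9.** Let $d_1=d_2=d$, $k\le\sqrt d$ and $Ckd\le m\le k^{4/3}d/\log^2d$. With probability $1-o(1)$ as $d\to\infty$, some rank-$k$ signal has a trap with $k+1$ columns for $\mathcal A=\mathcal A_{Gauss}$.

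The construction lives in a $3\times3$ corner. There the target is a multiple of $e_3e_3^T$, while the current point is $\operatorname{diag}(\omega,\omega,0)$. To second order, a change $H$ that preserves rank two can create a $(3,3)$ entry only through the products $H_{31}H_{13}$ and $H_{32}H_{23}$. Two measurements will pin down $H_{31}$ and $H_{23}$. The other $k-1$ directions of the signal are chosen so that shrinking $\omega$ does not help either.

*Proof.* The hypotheses give $k\ge\log^6d$ and $d\log d\le m\le d^2$. By Lemma 5, Property 1 holds w.h.p. with $p=k+1$.

*Step 1: the construction.* Rotate both coordinate systems, depending only on the first two measurements, so that
$$x_1\parallel e_3,\qquad y_1\parallel e_1+\epsilon_1e_3,\qquad x_2\parallel e_2+\epsilon_2e_3,\qquad y_2\parallel e_3 .$$
W.h.p. $|\epsilon_1|,|\epsilon_2|\le\sqrt{(\log d)/d}$, and these four vectors have norms in $[\sqrt d/2,2\sqrt d]$.

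The remaining measurements are still independent Gaussians. Let $\mathcal B$ consist of the coordinates $i\ge3$ of $\mathcal A$. For these $i$, write $x_i=(\alpha_i,x_i')$ and $y_i=(\beta_i,y_i')$ with $\alpha_i,\beta_i\in\mathbb R^3$. Padding matrices with zeros as needed, define
$$D_1=\operatorname{diag}(1,1,1),\qquad D_2=\operatorname{diag}(1,1,-2),\qquad h_i=\alpha_i^TD_1\beta_i,\qquad g_i=\alpha_i^TD_2\beta_i .$$

Let $G=\frac1m\sum_{i\ge3}h_ix_i'y_i'^T$, a square matrix of size $d-3$. Let $P_0,Q_0$ be its singular vectors for the $k-1$ *smallest* singular values. They are orthogonal to $e_1,e_2,e_3$, so the first two measurements vanish on $\mathcal T$.

Let $\mathcal T'$ consist of the matrices in $\mathcal T$ that are supported on the lower right $(d-3)\times(d-3)$ block. Let $\Pi$ be the orthogonal projection onto $\mathcal B(\mathcal T')$. Finally, put
$$\kappa_i=\tfrac16\mathbb E[g_i^2\mid h_i],\qquad\omega=\frac1m\sum_{i\ge3}\Pi_{ii}\kappa_i,\qquad\nu=\sqrt{d/m}\,\log^2d .$$
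The following estimates are proved in Appendix B.

**Lemma 10.** W.h.p. $ckd/m\le\omega\le2$, and

1. $\|\mathcal B^*\mathcal B(D_1)-D_1\|\le\nu$;
2. $\|\mathcal B^*(I-\Pi)\mathcal B(D_2)-(1-\omega)D_2\|\le\nu$;
3. the projection of $G$ onto $\mathcal T'$ has Frobenius norm at most $\nu$.

*Step 2: the gradient.* Set
$$Z_0=\operatorname{diag}(\omega,\omega,0),\qquad Z_*=(3-\omega)e_3e_3^T,\qquad E=Z_0-Z_*=D_2-(1-\omega)D_1 .$$
Choose $T\in\mathcal T'$ with $\mathcal B(T)=-\Pi\mathcal B(D_2)$. By Lemma 10,
$$\mathcal B^*\mathcal B(E+T)=-3(1-\omega)e_3e_3^T+\Delta,\qquad\|\Delta\|\le2\nu .$$
The matrix $\mathcal B^*(I-\Pi)\mathcal B(D_2)$ is orthogonal to $\mathcal T'$. So by part 3, the projection of $\Delta$ onto $\mathcal T'$ has Frobenius norm at most $\nu$. The first two coordinates of $\mathcal A(E+T)$ have absolute value at most $12d\max_j|\epsilon_j|/\sqrt m\le\nu$.

Let $H\in\mathcal T^\perp$ have rank at most $4$, and let $\widetilde H\in H+\mathcal T$ attain $\|H\|_{\mathcal T}$. The rank of $\widetilde H$ is at most $4+2(k-1)=2p$, so Property 1 gives
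$$\|H\|_F\le\|\widetilde H\|_F\le2\|H\|_{\mathcal T}. \tag{11}$$
Also $\widetilde H_{33}=H_{33}$, and $\widetilde H$ is the orthogonal sum of a matrix in $\mathcal T'$ and a matrix of rank at most $10$. Thus $|\langle\Delta,\widetilde H\rangle|\le C\nu\|H\|_{\mathcal T}$. As $\mathcal A(\widetilde H)$ is orthogonal to $\mathcal A(\mathcal T)$, we conclude that
$$|\langle E,H\rangle_{\mathcal T}|=|\langle\mathcal A(E+T),\mathcal A(\widetilde H)\rangle|\le3|H_{33}|+C\nu\|H\|_{\mathcal T}. \tag{12}$$

*Step 3: the barrier.* Let $\rho=c_1\omega^2$ for a small absolute constant $c_1$, and put $\theta(Z)=\|Z-Z_0\|_{\mathcal T}-\rho$. Clearly $\theta(Z_0)<0$. Since $\|E\|_F\ge1$, (11) gives $\theta(Z_*)>0$.

Suppose that $Z=Z_0+H\in\mathcal Z$ and $\theta(Z)=0$. Then $\|H\|_F\le2\rho$ by (11). The first two coordinates of $\mathcal A(H)$ are at most $\rho$ in absolute value, and $|\epsilon_j|\le\sqrt m/d$. Therefore
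$$|H_{31}|,\ |H_{23}|\le C\rho\sqrt m/d .$$
The leading $2\times2$ block of $Z$ has inverse $\omega^{-1}I+O(\rho/\omega^2)$. Since $\operatorname{rank}Z\le2$, the Schur complement of this block vanishes. Hence
$$|H_{33}|\le\frac{|H_{31}H_{13}|+|H_{32}H_{23}|}{\omega}+\frac{C\rho^3}{\omega^2}\le C\rho^2\Big(\frac{\sqrt m}{d\omega}+c_1\Big).$$
Combining this with (12), we get
$$\|Z-Z_*\|_{\mathcal T}^2-\|Z_0-Z_*\|_{\mathcal T}^2=\rho^2+2\langle E,H\rangle_{\mathcal T}\ge\rho^2\Big(1-Cc_1-\frac{C\sqrt m}{d\omega}-\frac{C\nu}{c_1\omega^2}\Big).$$
The bounds $\omega\ge ckd/m$ and $(m/d)^{3/2}\le k^2/\log^3d$ give
$$\frac{\sqrt m}{d\omega}\le\frac{Ck}{\sqrt d\,\log^3d}=o(1),\qquad\frac{\nu}{\omega^2}\le\frac C{\log d}=o(1).$$
For small $c_1$ and large $d$, the difference of squares is therefore at least $\rho^2/2$. So (9) holds, and Lemma 8 gives the trap. $\square$

## Appendix A: Preliminaries

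We use the symmetrization, contraction, bounded differences and Efron–Stein inequalities in their textbook forms [16], together with the following results.

**Theorem 11.** Let $\Gamma$ be an $N\times n$ matrix of independent standard Gaussians, with $N\ge n$.

(i) [17] With probability at least $1-2e^{-t^2/2}$, all singular values of $\Gamma$ are within $\sqrt n+t$ of $\sqrt N$.

(ii) [18] For a fixed matrix $B$, $\ \mathbb E\|B\Gamma\|\le\|B\|_F+\sqrt n\,\|B\|$.

(iii) [19] If $N=n$ and $j\le n/2$, then the $j$-th smallest singular value of $\Gamma$ is at most $Cj/\sqrt n$ with probability at least $1-Ce^{-cj^2}$.

**Theorem 12** (Theorem 4.1.1 of [20]). For fixed $d\times d$ matrices $B_j$ and independent uniform signs $\varepsilon_j$,
$$\mathbb E\Big\|\sum_j\varepsilon_jB_j\Big\|\le\sqrt{2\log(2d)}\ \max\Big\{\Big\|\sum_jB_jB_j^T\Big\|,\Big\|\sum_jB_j^TB_j\Big\|\Big\}^{1/2}.$$

## Appendix B: Proof of Lemma 10

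All indices in this appendix run over $3,\dots,m$. Let $X,Y$ be the matrices with rows $x_i^T,y_i^T$. Since $d\le m\le d^2$, standard Gaussian tail bounds give the following estimates, both w.h.p. and in every fixed $L^r$ norm:

- $\max_i(\|\alpha_i\|+\|\beta_i\|)=O(\sqrt{\log d})$;
- $\max_i(\|x_i\|+\|y_i\|)=O(\sqrt d)$;
- $\|X\|+\|Y\|=O(\sqrt m)$.

We combine them by Hölder's inequality without further comment.

**Conditional moments.** Let $\mathcal F$ be generated by all $h_i,x_i',y_i'$. Then $\Pi$ and $\omega$ are $\mathcal F$-measurable. Given $\mathcal F$, the pairs $(\alpha_i,\beta_i)$ are independent, and the law of each is invariant under applying the same orthogonal map to both vectors. Hence
$$\mathbb E[g_i\mid\mathcal F]=0,\qquad\mathbb E[g_i\,\alpha_i\beta_i^T\mid\mathcal F]=\kappa_iD_2. \tag{13}$$
The first identity holds because $D_2$ is traceless. For the second, sign changes show that the matrix is diagonal, and swapping the first two coordinates shows that its first two entries agree. Its trace is $h_i\mathbb E[g_i\mid\mathcal F]=0$, and its inner product with $D_2$ is $6\kappa_i$.

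**Bounds on $\omega$.** The vectors $a_\pm=(\alpha_i\pm\beta_i)/\sqrt2$ are independent standard Gaussians, and
$$2h_i=\|a_+\|^2-\|a_-\|^2,\qquad 2g_i=a_+^TD_2a_+-a_-^TD_2a_- .$$
For a uniform unit vector $a\in\mathbb R^3$, the variable $a^TD_2a$ has mean $0$ and variance $4/5$. So
$$\kappa_i=\tfrac1{30}\,\mathbb E\big[\|a_+\|^4+\|a_-\|^4\mid h_i\big].$$
Given $h_i$, the smaller of $\|a_\pm\|^2$ has density proportional to $\sqrt{t(t+2|h_i|)}\,e^{-t}$. The prefactor is increasing, so the second moment is at least that of the density $e^{-t}$, namely $2$. Thus $\kappa_i\ge2/15$.

By Property 1, $\mathcal B$ is injective on $\mathcal T'$. So $\operatorname{Tr}\Pi=\dim\mathcal T'\ge(k-1)(d-3)$, which gives $\omega\ge ckd/m$.

The $\kappa_i$ are independent, with mean $1$ and bounded variance. Their normalized sum $\bar\kappa=\frac1m\sum_i\kappa_i$ therefore satisfies $\mathbb E|\bar\kappa-1|\le C/\sqrt m$. In particular, $\omega\le\bar\kappa\le2$ w.h.p.

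**Proof of part 1.** The matrix $\mathcal B^*\mathcal B(D_1)=\frac1m\sum_ih_ix_iy_i^T$ has mean $\frac{m-2}mD_1$. By symmetrization and Theorem 12, its expected deviation from the mean is at most
$$C\sqrt{d/m}\,\log^{3/2}d=o(\nu).$$
Markov's inequality gives the claim.

**Proof of part 2.** Put $R=I-\Pi$, so that $\mathcal B^*R\mathcal B(D_2)=\frac1m\sum_i(Rg)_ix_iy_i^T$. It suffices to show that the expected error in each block is $o(\nu)$.

*Lower right block.* This block is $\frac1m\sum_jg_jM_j$, where $M_j=\sum_iR_{ij}x_i'y_i'^T$ is $\mathcal F$-measurable. Since $R^2\preceq I$,
$$\sum_jM_jM_j^T\preceq\sum_i\|y_i'\|^2x_i'x_i'^T,$$
and similarly for $\sum_jM_j^TM_j$. By (13) we may symmetrize conditionally on $\mathcal F$. Theorem 12 then bounds the expected norm by $C\sqrt{d/m}\,\log^{3/2}d$.

*Off-diagonal blocks.* Negating one pair $(\alpha_i,\beta_i)$ preserves the joint law and leaves $R$ and $g$ unchanged. So the cross terms vanish, and
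$$\mathbb E\Big\|\frac1m\sum_i(Rg)_i\,\alpha_iy_i'^T\Big\|_F^2=\frac1{m^2}\,\mathbb E\sum_i(Rg)_i^2\|\alpha_i\|^2\|y_i'\|^2\le\frac{Cd\log d}m .$$
Here we used $\|Rg\|\le\|g\|$. The other off-diagonal block is treated in the same way.

*Upper left block.* By (13), its conditional mean is
$$\frac1m\sum_iR_{ii}\kappa_iD_2=(\bar\kappa-\omega)D_2 .$$
Each entry of the block has the form $\frac1m\zeta^TRg$, where $\zeta_i$ is a fixed entry of $\alpha_i\beta_i^T$. Resample the $i$-th pair given $\mathcal F$, and let $\Delta\zeta_i,\Delta g_i$ be the resulting changes. Then $\zeta^TRg$ changes by
$$\Delta\zeta_i\,(Rg)_i+\Delta g_i\,(R\zeta)_i+R_{ii}\,\Delta\zeta_i\,\Delta g_i .$$
The expected sum over $i$ of the squares of these changes is at most $Cm\log^2d$. By the Efron–Stein inequality, the expected deviation of each entry from its conditional mean is at most $C(\log d)/\sqrt m$. Together with the bound on $\bar\kappa-1$, this gives an expected error of $o(\nu)$.

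**Proof of part 3.** The projection of $G$ onto $\mathcal T'$ is the part of its singular value decomposition that belongs to the $k-1$ smallest singular values.

Given all $h_i$ and $x_i'$, the matrix $G$ has the law of $B\Gamma$, where $\Gamma$ is a square standard Gaussian matrix of size $d-3$ and
$$B=\frac1m\Big(\sum_ih_i^2x_i'x_i'^T\Big)^{1/2}.$$
W.h.p. $\|B\|\le C(\log d)/\sqrt m$. Since $k\to\infty$ and $k\le\sqrt d$, Theorem 11(iii) shows that w.h.p. the Frobenius norm of the projection is at most
$$\sqrt k\cdot\frac{C\log d}{\sqrt m}\cdot\frac{k}{\sqrt d}\le\frac{Cd^{1/4}\log d}{\sqrt m}\le\nu .\qquad\square$$
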